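# Fair Minimum Labeling Beyond One Terminal: Rigid Optima and a Cube-Root Exponent for Reaching Two Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Fair Minimum Labeling* (FML) problem asks for the fewest edge activations under which a prescribed number of nodes from each group temporally reach at least $\rho$ terminals. Oettershagen and Michail showed that with a single terminal some optimal solution is a tree, and left the regime $\rho\ge2$ open. We show that, when the number of terminals may grow, the tree structure fails for every fixed $\rho\ge2$, already with one group. For any graph with $m$ edges and no isolated nodes, we construct an instance of optimal cost $\Theta(m^3)$ in which every optimal solution activates a subdivision of that graph. It follows that FML is W[1]-hard in the budget $k$ and, under the Exponential Time Hypothesis, has no $f(k)\,n^{o(k^{1/3}/\log k)}$-time algorithm. For $\rho=2$ we prove that the cube root is correct. We characterise this case by a static problem and show that some optimal solution has a skeleton of treewidth $O(k^{1/3})$, which our construction attains. For $\rho=2$ and any fixed number of groups, this gives an exact algorithm with running time $2^{O(k\log k)}n^{O(k^{1/3})}$.

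## 1 Introduction

Systems that collect data from several populations often need each contribution to arrive at more than one server. If activating a link has a cost, the designer has to decide which links to activate and in what order. The Fair Minimum Labeling problem of Oettershagen and Michail [14] models this task. It minimises the number of activations, subject to enough nodes of each group reaching at least $\rho$ terminals along time-respecting paths.

The algorithms of [14] rest on one structural fact: with a single terminal, FML is the rooted Covering Steiner problem, so it suffices to search for a tree. That paper identifies $\rho\ge2$ as the regime that its characterisation does not cover.

There is reason to hope that something close to a tree survives. For Minimum Steiner Labeling, the special case in which all terminals must reach one another, Klobas et al. [11] show that some optimal solution is a tree with at most one additional edge, and they derive a fixed-parameter algorithm. We show that no such result holds for FML, and for $\rho=2$ we determine what holds instead. Throughout, activations have unit cost and the terminal set is part of the input.

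**The contributions of this paper are the following.**

- **Rigid optima.** For every fixed $\rho\ge2$, we construct one-group instances of optimal cost $k$ in which the support of every optimal labeling has treewidth $\Omega(k^{1/3})$ (Theorem 4.4).
- **A lower bound.** For every fixed $\rho\ge2$, one-group FML is W[1]-hard in the budget, the number of terminals and the number of colored nodes combined. Under the Exponential Time Hypothesis (ETH), it has no $f(k)\,n^{o(k^{1/3}/\log k)}$-time algorithm (Theorem 4.6).
- **A matching structure theorem.** For $\rho=2$, FML is equivalent to a static problem (Lemma 4.3). Some optimal solution of that problem has a skeleton of treewidth $O(k^{1/3})$, and this is tight up to a constant factor (Theorem 5.1).
- **An algorithm.** For $\rho=2$ and $g$ groups, FML can be decided in time $2^{O(k(g+\log k))}n^{O(k^{1/3})}$ (Theorem 5.5). Under ETH, the exponent of $n$ is optimal up to a factor $O(\log k)$.

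The construction suggests why a cube root appears. To make $m$ cycles indispensable, it guards each of them with $\Theta(m)$ colored nodes and places each guard at distance $\Theta(m)$. Theorem 5.1 shows that for $\rho=2$ there is no asymptotically cheaper way to force large treewidth.

One proof is deferred to Appendix A.

## 2 Preliminaries

Graphs are finite, simple and undirected. We write $n$ for the number of nodes of the input graph $G=(V,E)$ and $\mathrm{tw}$ for treewidth.

A *labeling* $\lambda$ gives each edge a finite set of timestamps. Its *cost* is $|\lambda|=\sum_e|\lambda(e)|$, and its *support* is the graph formed by the edges with at least one timestamp. A *temporal walk* uses strictly increasing timestamps. A node *reaches* itself and every node to which it has a temporal walk. Such a walk can always be shortened to a simple path. A path is *traversed* in a given direction if a temporal walk follows it in that direction.

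**Observation 2.1.** *Let $\pi:G\to G'$ be a graph homomorphism and $\lambda$ a labeling of $G$. Give each edge of $G'$ all timestamps of its preimages. The resulting labeling $\pi\lambda$ costs at most $|\lambda|$, and $\pi$ maps temporal walks to temporal walks.*

In *Partitioned Subgraph Isomorphism* (PSI) we are given a pattern graph $H$ with $m$ edges and a host graph whose nodes are partitioned into classes $U_i$, $i\in V(H)$. The question is whether there are nodes $u_i\in U_i$ such that $u_iu_j$ is a host edge for every $ij\in E(H)$. PSI contains Multicolored Clique and is therefore W[1]-hard in $m$ [7].

**Theorem 2.2 (Marx [12]).** *Under ETH, there is no function $f$ such that PSI on $N$-node hosts can be solved in time $f(m)\,N^{o(m/\log m)}$.*

For a node set $A$, let $d(A)$ be the number of edges leaving $A$. We need a standard consequence of treewidth duality (see [15]).

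**Lemma 2.3.** *Every graph has a node set $W$ of size $\mathrm{tw}+1$ such that $d(A)\ge\min\{|W\cap A|,|W\setminus A|\}$ for every node set $A$.*

*Proof.* A *bramble* is a family of connected node sets, any two of which intersect or are adjacent. By Seymour and Thomas [17], some bramble has a minimum hitting set $W$ of size $\mathrm{tw}+1$. Let $S$ consist of the nodes of $A$ with a neighbour outside $A$. The bramble members avoiding $S$ all lie on the same side of the cut. Hence $S$ and the nodes of $W$ on that side form a hitting set, so the other side contains at most $|S|\le d(A)$ nodes of $W$. ∎

## 3 Related Work

**Temporal network design.** Minimum-cost labelings were introduced by Mertzios et al. [13] and studied for undirected graphs by Akrida et al. [1]. The closest works to ours are [14] and [11].

The lower bounds of [14] are inherited from Set Cover, Steiner Tree and Minimum Steiner Labeling. The first needs an unbounded number of groups, and the other two problems are fixed-parameter tractable in the number of nodes to be connected. Klobas et al. [11] obtain W[1]-hardness only after imposing a deadline on the timestamps. Our instances have one group and no deadline.

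Bellitto et al. [3] prove NP-completeness for arbitrary pairwise requests when any two nodes may be joined. Threshold requirements go back to partial gossiping, introduced by Richards and Liestman [16] and solved on complete graphs by Chang and Tsay [4].

**Parameterized Steiner problems.** Bounding the treewidth of an optimal solution and then searching by dynamic programming is an established method for directed Steiner problems [5, 9]. Reductions from PSI are the usual route to nearly matching lower bounds [5, 8]. We follow both approaches. On bidirected graphs, Steiner Network is W[1]-hard [6], but there the input prescribes which node must reach which. In FML any $\rho$ terminals will do, so the routes have to be forced by cost alone.

Our algorithm uses color coding [2]. One step of Appendix A adapts the extremal choice of a component that is familiar from the theory of non-separating cycles begun by Tutte [18].

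## 4 Fair minimum labeling with several terminals

**Definition 4.1 (FML [14]).** An instance consists of a graph $G$, groups $V_1,\dots,V_g\subseteq V$ with requirements $q_1,\dots,q_g$, a terminal set $\mathcal T\subseteq V$ and an integer $\rho$. A labeling is *feasible* if, for every $c$, at least $q_c$ nodes of $V_c$ each reach at least $\rho$ terminals. The goal is a feasible labeling of minimum cost. The decision version asks for cost at most a given *budget* $k$.

Nodes that belong to some group are called *colored*.

### 4.1 A structural characterisation of the case ρ = 2

**Definition 4.2.** A *plan* is a triple $(F,J,\Gamma)$, where

- $F$ is a forest in $G$, each of whose trees contains exactly one terminal, its root;
- $J$ is a set of edges of $G$, called *junctions*, each joining two different trees of $F$;
- $\Gamma$ is any set of edges of $G$.

A node is *served* if a possibly empty path in $\Gamma$ joins it to an end of a junction. The plan is *feasible* if it serves at least $q_c$ nodes of each $V_c$. Its *cost* is $|E(F)|+|J|+|\Gamma|$, and its *skeleton* is the graph formed by the edges $E(F)\cup J$.

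**Lemma 4.3.** *For $\rho=2$, feasible labelings and feasible plans have the same minimum cost.*

*Proof.* Given a plan, choose a forest in $\Gamma$ that spans the served nodes and has exactly one junction end, its root, in each tree. Activate its edges in order of decreasing depth, then the junctions, and then the edges of $F$ in order of decreasing depth. A served node first arrives at a junction. From there it reaches the roots of both trees that the junction joins.

Conversely, take a feasible labeling and make its timestamps distinct by breaking ties. This destroys no temporal walk. Scan the activations from latest to earliest, and let $R(v)$ be the set of terminals that $v$ reaches using those scanned so far. Scanning an activation of $uv$ replaces $R(u)$ and $R(v)$ by their union and changes no other set.

Start with $F$ consisting of the isolated terminals and with $J=\Gamma=\emptyset$. Just before each replacement, do the following, up to exchanging $u$ and $v$:

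- if $|R(u)|=1$ and $R(v)=\emptyset$, add $uv$ to $F$;
- if $R(u)$ and $R(v)$ are distinct singletons, add $uv$ to $J$;
- if $|R(u)|\ge2$, add $uv$ to $\Gamma$.

By induction, a node with $R(v)=\emptyset$ is outside $F$, a node with $R(v)=\{t\}$ is in the tree of $t$, and a node with $|R(v)|\ge2$ is served. The result is a feasible plan, and each activation contributed at most one to its cost. ∎

### 4.2 Complexity

**Theorem 4.4.** *Fix $\rho\ge2$. For every graph $H$ with $m\ge1$ edges and no isolated nodes, there is a one-group instance of optimal cost $k=\Theta(m^3)$ in which the support of every optimal labeling contains a subdivision of $H$. In particular, optimal supports can be forced to have treewidth $\Omega(k^{1/3})$.*

Put $L=3m+3$ and build a graph $G_H$ as follows.

- For each $i\in V(H)$, take a node $x_i$, a *main terminal* $t_i$ and the edge $x_it_i$.
- For each $ij\in E(H)$, join $x_i$ to $x_j$ by a path with $2L$ edges, called a *corridor*. Its middle node divides it into two *halves*.
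- At each inner node of each corridor, attach a pendant path with $L+\rho$ edges, called a *tail*. The far end of a tail is its *source*.
- On the middle tail of each corridor, the $\rho-2$ nodes preceding the source are terminals. On every other tail, the $\rho-1$ nodes preceding the source are terminals.

The sources form the only group, and all of them are required. Set $k=|E(G_H)|=\Theta(m^3)$.

One activation per edge is feasible. First activate the tails towards the corridors, then the halves away from the middle, and finally the edges $x_it_i$. Each middle source reaches two main terminals, and each other source reaches at least one.

**Lemma 4.5.** *Let $\lambda$ be a feasible labeling of $G_H$ with $|\lambda|\le k$.*

1. *Every edge has exactly one timestamp.*
2. *Outside its own tail, the middle source of corridor $ij$ reaches exactly the terminals $t_i$ and $t_j$. Every temporal walk from it to $t_i$ consists of its tail, the half ending at $x_i$, and the edge $x_it_i$. The same holds for $t_j$.*

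*Proof.* Let $u$ be the number of unlabeled edges. Let the *surplus* $\sigma$ be the sum of $|\lambda(e)|-1$ over the labeled edges. Since $|\lambda|=k-u+\sigma$, we have $\sigma\le u$. A path with $L$ edges that is traversed in both directions carries surplus at least $L-1$, because an increasing and a decreasing sequence agree in at most one position.

Every source needs a terminal outside its tail, so every tail is traversed towards its corridor. Call a tail *invaded* if one of its terminals is reached by the source of another tail, and let $b$ be the number of invaded tails. The first $L$ edges of an invaded tail are traversed in both directions, so $\sigma\ge b(L-1)$.

Consider the stretch of a corridor between two consecutive unlabeled edges. Together with its tails it is a component of the support. It contains a source but no main terminal, so it contains an invaded tail. The corridors therefore have at most $m+b$ unlabeled edges in total. Adding the at most $2m$ edges $x_it_i$ gives
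$$b(L-1)\le\sigma\le u\le 3m+b .$$
Since $L-2>3m$, we get $b=0$ and $\sigma\le3m<L-1$. This has three consequences: every middle source reaches two main terminals, no half is traversed in both directions, and every traversed half has an edge with exactly one timestamp.

We claim that no corridor is traversed from end to end. Otherwise, fix a singly labeled edge in the second half of each such corridor, and take the corridor whose fixed edge has the latest timestamp $\tau$. Say it is traversed from $x_i$ to $x_j$. Its middle source reaches a main terminal other than $t_j$ along a simple path. That path cannot use the half towards $x_i$. So it uses the fixed edge at time $\tau$ and afterwards traverses another corridor from end to end. This contradicts the choice of $\tau$.

The middle source of corridor $ij$ therefore reaches exactly the main terminals $t_i$ and $t_j$, and its only simple temporal paths to them are the stated ones. Hence every edge is labeled, and $|\lambda|\le k$ gives (1).

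By (1), a temporal walk repeats no edge. If it repeated a node, it would run around a cycle and traverse an entire corridor. So all temporal walks are simple, which completes (2). ∎

*Proof of Theorem 4.4.* By Lemma 4.5 the optimum is $k$, and every optimal support is all of $G_H$. For the last assertion, let $H$ be a cubic expander, which has treewidth $\Omega(m)$ [10]. ∎

**Theorem 4.6.** *Fix $\rho\ge2$, and let $p$ be the number of nodes that are terminals or colored. FML is W[1]-hard in $k+p$, even with one group all of whose nodes are required. Under ETH, this case cannot be solved in time $f(k)\,n^{o(k^{1/3}/\log k)}$ or $f(p)\,n^{o(\sqrt p/\log p)}$ for any function $f$.*

*Proof.* Take a PSI instance. We may assume that its pattern $H$ is connected with $m\ge1$ edges, and that for every $ij\in E(H)$ some host edge joins $U_i$ to $U_j$. Obtain $G$ from $G_H$ as follows.

- Replace $x_i$ by copies $x_u$, $u\in U_i$, each adjacent to $t_i$.
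- Replace corridor $ij$ by one copy from $x_u$ to $x_v$ for each host edge $uv$ between $U_i$ and $U_j$.
- Do not copy the tails. Instead, join the first node of each tail outside the corridor to all copies of its corridor node.

Forgetting the copies is a homomorphism $\pi:G\to G_H$ that is bijective on sources and on terminals. The budget is $k=|E(G_H)|$.

A solution of the PSI instance selects a copy of $G_H$ in $G$, and hence gives a feasible labeling of cost $k$.

Conversely, let $\lambda$ be feasible on $G$ with $|\lambda|\le k$. By Observation 2.1, Lemma 4.5 applies to $\pi\lambda$. By part (1) and the budget, every edge of $G_H$ has exactly one labeled preimage. In particular, there is exactly one $u_i\in U_i$ for which $x_{u_i}t_i$ is labeled.

Fix $ij\in E(H)$. By part (2), its middle source must reach both $t_i$ and $t_j$ in $G$, along walks that project to the two stated paths. Both walks leave the tail by the same edge, so they enter the same copy of the corridor. They follow this copy to its two ends and continue to $t_i$ and $t_j$. The ends are thus $x_{u_i}$ and $x_{u_j}$, so $u_iu_j$ is a host edge.

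The reduction takes polynomial time and has $k=\Theta(m^3)$ and $p=\Theta(m^2)$. The claims follow from the W[1]-hardness of PSI and Theorem 2.2. ∎

## 5 An Exact Algorithm for ρ = 2

**Theorem 5.1.** *Every feasible instance with $\rho=2$ and optimal cost $k\ge1$ has an optimal plan whose skeleton has treewidth at most $24000\,k^{1/3}$. There are instances with arbitrarily large $k$ in which the skeleton of every optimal plan has treewidth $\Omega(k^{1/3})$.*

We have not optimised the constant. For Sections 5.1 and 5.2, fix an optimal plan $(F,J,\Gamma)$ that has the fewest junctions among all optimal plans.

### 5.1 Binary form and an exchange lemma

By optimality, every non-root leaf of $F$ is an end of a junction. Give all edges of the skeleton length one and transform it as follows.

1. For each junction and each of its ends, attach a new child to that end by an edge of length zero, and move the junction to this child.
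2. Split nodes with more than two children, using edges of length zero.
3. Suppress non-root nodes with one child, adding the lengths. Then delete every root that has one child.

Call the result $K$ and its length function $\ell$. It consists of rooted trees in which every inner node has two children, together with the junctions. The junctions form a perfect matching on the leaves, and each joins two different trees. A tree may be a single leaf.

The tree edges of $K$ stand for edge-disjoint, possibly empty, paths of $F$. Thus $K$ has total length at most $k$, and its maximum degree is at most three. The skeleton is a minor of a graph obtained from $K$ by subdividing edges and attaching pendant paths. Its treewidth is therefore at most $\max\{2,\mathrm{tw}(K)\}$.

Write $K_v$ for the subtree rooted at $v$. The two ends of a junction are *mates*. The *root path* of a leaf leads from it to the root of its tree. For a junction $z$, let $\mathrm{Anc}(z)$ be the node set of the root paths of its two ends. For a subgraph $X$ of $K$, an edge is *free* if it is the parent edge of a node of $X$ but is not an edge of $X$. Let $\mathrm{free}(X)$ be the set of these edges.

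**Lemma 5.2.** *Let $X$ be a non-empty connected subgraph of $K$, let $z$ be a junction with $\mathrm{Anc}(z)\cap V(X)=\emptyset$, and let $Q$ be a path in $K$ from $X$ to an end of $z$. Then $\ell(Q)>\ell(\mathrm{free}(X))$.*

*Proof.* Let $U$ consist of the nodes of $X$, their descendants, and the mates of the leaves among them. Then $U$ avoids $\mathrm{Anc}(z)$. Let $E_U$ consist of the parent edges of the nodes of $U$ and the junctions inside $U$.

Remove from $F$ and $J$ the edges that $E_U$ stands for, and discard any part of $F$ that has lost its terminal. A leaf outside $U$ has no ancestor in $U$. So every remaining junction, including $z$, still joins two rooted trees.

Add to $\Gamma$ the edges that $E_U\setminus\mathrm{free}(X)$ and $Q$ stand for. The set $E_U\setminus\mathrm{free}(X)$ connects $U$. Indeed, it contains $E(X)$, and every other node of $U$ gets to $X$ by at most one junction followed by parent edges of nodes in $U\setminus V(X)$. The ends of all removed junctions are now joined in $\Gamma$ to an end of $z$, so every served node remains served.

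The new plan has fewer junctions, and its cost has grown by at most $\ell(Q)-\ell(\mathrm{free}(X))$. By the choice of the plan, this quantity is positive. ∎

Taking $X$ to be the sibling of a leaf and $Q$ the two-edge path to that leaf shows that

$$\text{the parent edge of a leaf has length at least }1. \tag{1}$$

### 5.2 Bounding the treewidth

Let $w=2^h$ be the least power of two with $w^3\ge k$, so $w<2k^{1/3}$. Suppose for a contradiction that $\mathrm{tw}(K)\ge12000w$. Choose a 2-connected block $K^*$ of $K$ with the same treewidth, and apply Lemma 2.3 to it to obtain a set $W$ with $|W|>12000w$. From now on, $d(\cdot)$ counts edges of $K^*$.

A set $A\subseteq V(K^*)$ is *light* if $|A\cap W|\le|W|/2$. In that case $|A\cap W|\le d(A)$. A *pocket* is a light set with $d(A)\le3$. A light set $A$ is *saturated* if $d(A)\le1200w$ and every light proper superset has a larger value of $d$. Every light set with $d(A)\le1200w$ extends to a saturated set without increasing $d$.

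**Lemma 5.3.** *Let $A$ be saturated and $D=K^*-A$. If $V(D)$ is split into two non-empty parts with at most two edges between them, then there are exactly two such edges, and one part is a pocket with at most one edge to $A$. In particular, $D$ is 2-edge-connected.*

*Proof.* One of the parts, say $B$, is light. Let $j\le2$ count the edges between the parts, and let $b$ count those between $B$ and $A$. The set $A\cup B$ contains at most $d(A)+d(B)\le2d(A)+2$ nodes of $W$, so it is light. Saturation gives $d(A)-b+j=d(A\cup B)>d(A)$, that is, $b<j$. Since $K^*$ is 2-connected, $b+j=d(B)\ge2$. Hence $j=2$ and $b\le1$. ∎

Call $v\in V(K)$ a *twig node* if $V(K_v)\cap V(K^*)$ is contained in a pocket. Its parent edge, if it has one, is a *twig edge*. Descendants of twig nodes are twig nodes. A *twig* is a maximal subtree $K_v$ rooted at a twig node, so distinct twigs are disjoint. A twig is *costly* if the parent edges of its nodes have total length at least $w^2$.

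A saturated set $A$ is *$i$-clean* if $K^*-A$ contains no node of a costly twig and no twig edge of length at least $4^i$. The next lemma removes one scale of lengths at a time, at a price that shrinks geometrically with the scale.

**Lemma 5.4.** *Let $0\le i<h$ and $\mu=5w/2^i+2$. If $A$ is $(i+1)$-clean and $d(A)+96\mu\le1200w$, then there is an $i$-clean set $A'$ with $d(A')\le d(A)+96\mu$.*

The proof is in Appendix A. It shows that if the long twig edges cannot be cut off cheaply, then many of them are free for one connected subgraph lying next to a twig. Lemma 5.2 then forces that twig to be costly.

*Proof of Theorem 5.1.* There are at most $k/w^2\le w$ costly twigs. The union of their pockets has at most $3w$ leaving edges and contains at most $3w$ nodes of $W$. Extend it to a saturated set without increasing $d$. This set is $h$-clean, because $4^h=w^2$.

Apply Lemma 5.4 for $i=h-1,\dots,0$. This is permitted, since
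$$3w+96\sum_{i=0}^{h-1}\Bigl(\frac{5w}{2^i}+2\Bigr)\le963w+192h\le1200w .$$
We obtain a $0$-clean set $A$. By Lemma 5.3, $K^*-A$ contains a cycle. The cycle uses a junction, and hence the parent edge of a leaf $x$. The set $\{x\}$ is a pocket, so this is a twig edge. By (1) its length is at least $4^0$, a contradiction. Thus $\mathrm{tw}(K)<12000w$, which proves the upper bound.

For tightness, take $G_H$ with $H$ a cubic expander. Turn any optimal plan into a labeling as in Lemma 4.3. The two walks constructed there for a middle source share their initial part in $\Gamma$ and then stay in the skeleton. By Lemma 4.5(2), the shared part lies in the tail and the walks cover both halves of the corridor. So the skeleton contains a subdivision of $H$. ∎

### 5.3 The algorithm

**Theorem 5.5.** *FML with $\rho=2$, $g$ groups and budget $k\ge1$ can be decided deterministically in time $2^{O(k(g+\log k))}\,n^{O(k^{1/3})}$.*

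*Proof.* Assume that some requirement is positive. A *shape* is a graph with at most $k$ edges and no isolated nodes, composed of a rooted forest, junctions between different trees, and further pendant trees attached at junction ends. The junction ends and the nodes of the pendant trees are its *served* nodes. Each served node is annotated with a set of groups, and the annotations must meet all requirements. There are $2^{O(k(g+\log k))}$ shapes.

A *realisation* of a shape is a homomorphism to $G$ that maps the roots injectively to terminals, and the served nodes injectively to nodes with the annotated group memberships. A realisation gives a feasible labeling of cost at most $k$: label the shape as in Lemma 4.3 and apply Observation 2.1.

Conversely, suppose the optimum is at most $k$, and take the plan of Theorem 5.1. Attach to its skeleton the forest in $\Gamma$ from the proof of Lemma 4.3, using fresh copies of that forest's non-root nodes. The result is a realisable shape of treewidth at most $24000k^{1/3}$.

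It therefore suffices to test all shapes within this treewidth bound. A shape has at most $2k$ nodes, so an optimal tree decomposition can be found in time $2^{O(k\log k)}$.

Injectivity is handled by color coding [2, 7]. For $s\le2k$, one can construct in time $2^{O(k)}n^{O(1)}$ a family of maps $V\to\{1,\dots,s\}$ such that every $s$-element set is mapped bijectively by some member. Use one such family for the roots and another for the served nodes. Try every pair of maps and every bijective assignment of their values to the roots and to the served nodes.

Each choice leaves a homomorphism problem in which every node of the shape has a list of permitted images. Dynamic programming over the tree decomposition solves it in time $k^{O(1)}n^{O(k^{1/3})}$. ∎

For $\rho=1$, the backward scan of Lemma 4.3 only needs to build a rooted forest, adding an edge whenever a set $R(v)$ becomes non-empty. After deducting the terminals from the requirements, the same search takes time $f(k,g)\,n^{O(1)}$. Hence, for fixed $g$ and fixed $\rho$, and assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, FML is fixed-parameter tractable in the budget exactly when $\rho=1$.

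## 6 Conclusion and future work

The tree characterisation of single-terminal FML does not extend to any fixed $\rho\ge2$, even if trees are replaced by graphs of bounded treewidth. For $\rho=2$, the worst-case treewidth needed by an optimal skeleton is $\Theta(k^{1/3})$. Under ETH and for a fixed number of groups, this is also the exponent of exact algorithms, up to the logarithmic factor inherited from Theorem 2.2.

We have no matching upper bound for $\rho\ge3$, or in terms of the number $p$ of terminals and colored nodes. Our hard instances use a growing number of terminals, so they also leave open the parameterized complexity for a fixed number of terminals.

## Appendix A: Omitted Proofs

*Proof of Lemma 5.4.* Put $D=K^*-A$ and $a=w/2^i$. Then $a$ is a positive integer and $\mu=5a+2\ge7$. Call a twig edge *long* if its length is at least $4^i$.

Let $Y^*$ be an inclusion-maximal set of long edges of $D$ such that $D-Y^*$ is connected, and let $M^*$ be the set of their child ends. By Menger's theorem, either $D$ contains $32\mu$ node-disjoint paths from $M^*$ to $W$, or a set $S$ of fewer than $32\mu$ nodes meets all paths from $M^*$ to $W$ in $D$.

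Suppose first that $S$ exists. Add to $A$ the set $S$ and all components of $D-S$ that meet $M^*$. These components avoid $W$. The new set therefore contains at most $d(A)+32\mu$ nodes of $W$ and is light. It has at most $d(A)+96\mu$ leaving edges. Extend it to a saturated set $A'$ without increasing $d$.

By Lemma 5.3, $K^*-A'$ is a 2-edge-connected subgraph of $D-Y^*$. A long edge in it would lie on a cycle of $D-Y^*$ and could be added to $Y^*$. Hence $A'$ is $i$-clean, as required.

It remains to rule out the $32\mu$ disjoint paths. Let $M\subseteq M^*$ be their starting nodes and $Y\subseteq Y^*$ the parent edges of these nodes. Note that $D-Y$ is connected.

A path that starts in a pocket either leaves it by one of at most three edges, or ends at one of its at most three nodes of $W$. Moreover, the nodes of $M$ on a root path all lie in the subtree of the highest one, which is a twig node, so they lie in one pocket. Therefore

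$$\text{every pocket and every root path contains at most six nodes of }M. \tag{2}$$

**Step 1: many long edges are free for one subgraph.** We show that there are a junction $z$ of $D$ and a connected subgraph $X$ of $K-\mathrm{Anc}(z)$ with $|\mathrm{free}(X)\cap Y|\ge\mu$.

The graph $D$ has a cycle and hence a junction $z_0$. Call the components of $K-\mathrm{Anc}(z_0)-Y$ *pieces*, and let the *weight* of a piece be its number of nodes in $M$. A piece of weight at least $\mu$ can serve as $X$, with $z=z_0$. So assume that all weights are smaller.

Since $D-Y$ is connected, each piece of positive weight is joined to $\mathrm{Anc}(z_0)$ by an edge of $D-Y$. Fix one such edge and call its end in $\mathrm{Anc}(z_0)$ the *anchor* of the piece. The anchors are distinct, because each node of $\mathrm{Anc}(z_0)$ has at most one neighbour outside that set.

By (2), the total weight is at least $32\mu-12\ge30\mu$. So one of the two root paths of $z_0$, say $P$ in the tree $T$, anchors weight at least $15\mu$. Walk along $P$ from its leaf, and stop at the first node $v$ such that $P\cap K_v$ anchors weight at least $14\mu$. This weight is less than $15\mu$, so some anchor lies in $T-K_v$.

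That anchor lies on a cycle of $D$. The tree $T-K_v$ is an induced subgraph of $K$, and only one tree edge leaves it. The cycle therefore contains a junction $z$ with an end in $T-K_v$. The other end of $z$ is in a different tree, so $z\ne z_0$ and $\mathrm{Anc}(z)$ avoids $K_v$.

The nodes of $\mathrm{Anc}(z)\setminus\mathrm{Anc}(z_0)$ form a path through $z$. By (2), this path has at most 12 edges of $Y$, so it meets at most 13 pieces. Let $X$ consist of $P\cap K_v$, the pieces anchored there that this path does not meet, and their anchoring edges. Then $X$ is connected and avoids $\mathrm{Anc}(z)$. Its pieces contain at least $14\mu-13\mu=\mu$ nodes of $M$, and the parent edges of these nodes are not in $X$. This completes Step 1.

**Step 2: the subgraph can be placed next to a twig.** Keep $X$ fixed. Among all junctions $z$ of $D$ for which $\mathrm{Anc}(z)$ avoids $X$, choose one such that the component $C$ of $K-\mathrm{Anc}(z)$ containing $X$ is inclusion-maximal. The component $C$ contains the children and the mates of its nodes. Consequently,

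$$\text{if a junction }z'\text{ is not in }C,\text{ then }\mathrm{Anc}(z')\text{ avoids }C. \tag{3}$$

Let $P_1\subseteq T_1$ and $P_2\subseteq T_2$ be the root paths of $z$ and their trees. Every edge leaving $C$ leads from a node of $C$ to its parent on $P_1$ or $P_2$. For each $j$ such that $P_j$ contains a neighbour of $C$, define:

- $p_j$, the first such neighbour when $P_j$ is read from its leaf;
- $v_j$, the child of $p_j$ on $P_j$;
- $N_j=V(T_j)\setminus V(K_{v_j})$.

The other child of $p_j$ is in $C$, and every neighbour of $C$ lies in some $N_j$. The subtree $K_{v_j}$ avoids $C$, since otherwise following parents would give an earlier neighbour of $C$ on $P_j$. We claim that

$$\text{every junction }z'\text{ of }D\text{ with an end in some }N_j\text{ lies in }C. \tag{4}$$

Otherwise $\mathrm{Anc}(z')$ avoids $C$ by (3). By maximality, $C$ is then also a component of $K-\mathrm{Anc}(z')$, so $p_j\in\mathrm{Anc}(z')$. The unique end of $z'$ in $T_j$ is thus a descendant of $p_j$. It lies in $N_j$, so it belongs to the subtree of the other child of $p_j$ and hence to $C$. This contradiction proves (4).

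Delete from $D$ those edges $v_jp_j$ that are defined and present, and let $B$ be the node set of the component containing $z$. We claim that $B$ avoids $C\cup\bigcup_jN_j$. The ends of $z$ lie outside this set. If a path from $z$ in that component entered the set, its first node there could not be in $C$, because all neighbours of $C$ are in the set. So the path would enter some $N_j\setminus C$ through a junction, contrary to (4).

It follows that $V(D)\setminus B$ contains the at least $\mu\ge7$ nodes of $M$ in $X$. By (2), it is not a pocket. Lemma 5.3 now shows that both edges $v_1p_1$ and $v_2p_2$ are defined and belong to $D$, and that $B$ is a pocket with at most one edge to $A$.

Choose $j$ so that this last edge, if it exists, is not an edge of $T_j$. Write $v=v_j$ and $p=p_j$. A path between two nodes of a block stays in the block, so $K_v\cap K^*$ is connected. It contains an end of $z$ and no edge leaving $B$. Hence it lies inside $B$, and $v$ is a twig node.

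Let $P'$ be the tree path from $p$ to the end of $z$ in $K_v$. It lies in $D$ and consists of twig edges. Since $A$ is $(i+1)$-clean,

$$\text{every edge of }P'\text{ is shorter than }4^{i+1},\text{ and the twig containing }v\text{ is not costly.} \tag{5}$$

**Step 3: the twig is costly.** Let $v'\in C$ be the other child of $p$. Extend $X$ to $X'$ by a shortest path in $C$ from $X$ to $v'$. Only the first edge of this path can be incident with $X$. So $\mathrm{free}(X')$ contains $v'p$ and at least $\mu-2=5a$ other edges that are long.

Let $x$ be any leaf of $K_v$. Its junction is not in $C$. By (3), we may apply Lemma 5.2 to this junction, the subgraph $X'$, and the tree path from $v'$ through $p$ to $x$. Cancelling $\ell(v'p)$ on both sides shows that the tree distance from $p$ to $x$ exceeds $5a\,4^i$.

By (5), the path $P'$ therefore has more than $a$ edges. Its first $a$ nodes after $p$ are inner nodes at distance less than $4a\,4^i$ from $p$. Each of them has a child off $P'$, and a path from the node through that child to a leaf has length more than $a\,4^i$. These $a$ paths are edge-disjoint and lie in $K_v$. Their total length exceeds $a^2\,4^i=w^2$, so the twig containing $v$ is costly. This contradicts (5). ∎

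## References

[1] E. C. Akrida, L. Gąsieniec, G. B. Mertzios, and P. G. Spirakis. The complexity of optimal design of temporally connected graphs. *Theory of Computing Systems*, 61:907–944, 2017.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[3] T. Bellitto, J. Cauvi, B. Escoffier, N. Morawietz, and M. Raskin. Satisfying reachability requests via undirected temporal graphs. arXiv:2612.32666, 2026.

[4] G. Chang and Y. Tsay. The partial gossiping problem. *Discrete Mathematics*, 148:9–14, 1996.

[5] R. Chitnis, A. E. Feldmann, M. Hajiaghayi, and D. Marx. Tight bounds for planar strongly connected Steiner subgraph with fixed number of terminals (and extensions). arXiv:1911.13161.

[6] R. Chitnis, A. E. Feldmann, and P. Manurangsi. Parameterized approximation algorithms for bidirected Steiner network problems. arXiv:1707.06499.

[7] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

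[8] E. Eiben, D. Knop, F. Panolan, and O. Suchý. Complexity of the Steiner network problem with respect to the number of terminals. arXiv:1802.08189.

[9] A. E. Feldmann and D. Marx. The complexity landscape of fixed-parameter directed Steiner network problems. arXiv:1707.06808.

[10] M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99(1):218–228, 2009.

[11] N. Klobas, G. B. Mertzios, H. Molter, and P. G. Spirakis. The complexity of computing optimum labelings for temporal connectivity. *Journal of Computer and System Sciences*, 146:103564, 2024.

[12] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[13] G. B. Mertzios, O. Michail, and P. G. Spirakis. Temporal network optimization subject to connectivity constraints. *Algorithmica*, 81(4):1416–1449, 2019.

[14] L. Oettershagen and O. Michail. Fair minimum labeling: Efficient temporal network activations for reachability and equity. NeurIPS 2025; revised version, arXiv:2510.03899.

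[15] B. A. Reed. Tree width and tangles: A new connectivity measure and some applications. In *Surveys in Combinatorics*, pages 87–162. Cambridge University Press, 1997.

[16] D. Richards and A. L. Liestman. Generalizations of broadcasting and gossiping. *Networks*, 18(2), 1988.

[17] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58(1):22–33, 1993.

[18] W. T. Tutte. How to draw a graph. *Proceedings of the London Mathematical Society*, 13:743–767, 1963.
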